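# Adding and Subtracting Entropies in General Probability Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mutual information, total correlation and the other graph divergence measures are defined for arbitrary random variables. They are usually estimated, and relations between them are usually proved, by writing them as signed sums of entropies. Rahimzamani, Asnani, Viswanath and Kannan call this the $\Sigma H$ paradigm, and note that the entropies need not exist outside the discrete and continuous cases. This leaves open whether the paradigm is false there or only lacks the right definition of entropy.

We answer this question. For real variables on a smooth piece of a semialgebraic manifold, a suitable entropy exists if and only if the matroid of the coordinates is regular. Otherwise every estimator of $\Sigma H$ form errs by at least $(\log 2)/4$ on some graph, at every sample size. This includes the estimator of the above authors. In arbitrary probability spaces, every discrete inequality remains true if the graphs on its larger side share a topological order. With two unrestricted graphs on that side, it is undecidable whether a Shannon inequality remains true. The same holds for identities with three graphs on each side, although for discrete variables these follow by cancelling terms.

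## 1 Introduction

Signed sums of entropies serve two purposes in statistics and learning.

1. **Estimation.** One estimates an entropy for each set of variables and combines the results. The same table then scores every graphical model.
2. **Deduction.** Identities between information measures are checked by cancellation, and Shannon inequalities by linear programming [4].

Both uses presuppose finite entropies. Rahimzamani et al. [1] stress that data often have atoms or lie on a manifold, as the activations of a neural network do. They define the graph divergence measure (GDM) without entropies and propose an estimator for it. We ask which parts of the $\Sigma H$ paradigm survive in their setting.

Our contributions are the following.

1. **The exact correction** (Section 3). For mixtures of densities on semialgebraic manifolds, every GDM is a $\Sigma H$ expression plus the expected GDM of a Gaussian on the tangent space.
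2. **A characterization** (Section 4). For scalar variables on a manifold, the paradigm can be repaired exactly when the coordinate matroid is regular. The same criterion governs estimation and deduction, and it does not depend on the density.
3. **Transfer and undecidability** (Section 4). Discrete inequalities extend to all probability spaces under an acyclicity condition. Without it, no algorithm can tell which $\Sigma H$ deductions are correct.
4. **Examples** (Section 5). Among them, four Gaussian variables refute the consistency theorem of [1] as stated.

## 2 Graph Divergence Measure

Let $X=(X_1,\dots,X_d)$ have law $P$, with components in standard Borel spaces. We write $AB$ for $A\cup B$. For disjoint $A,B,C$, let $I(A;B|C)\in[0,\infty]$ be the conditional mutual information of $X_A$ and $X_B$ given $X_C$. It is symmetric and obeys the chain rule in $[0,\infty]$ [5]. Hence it cannot increase when a variable of $A$ or $B$ is deleted or moved into the condition. Also, for any further variable $W$,
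$$I(A;B|C)+I(A;W|BC)=I(A;W|C)+I(A;B|CW).\tag{1}$$

For a directed acyclic graph (DAG) $G$, the measure of [1] is
$$\mathrm{GDM}(P,G)=D\Big(P\,\Big\|\,\prod_l P_{X_l|X_{\mathrm{pa}(l)}}\Big)=\sum_l I\big(l;\,\mathrm{pre}(l)\setminus \mathrm{pa}(l)\,\big|\,\mathrm{pa}(l)\big).\tag{2}$$
Here $\mathrm{pre}(l)$ is the set of nodes before $l$ in any fixed topological order. We omit $P$ when it is clear. The empty graph gives the total correlation $TC$. Every $I(A;B|C)$ is a GDM: take the complete DAG in the order $C,A,B$, remaining nodes, and delete the edges from $A$ to $B$.

For a real set function $h$ with $h(\emptyset)=0$, put
$$\Delta h(A;B|C)=h(AC)+h(BC)-h(ABC)-h(C).$$
Replacing $I$ by $\Delta h$ in (2) gives
$$\Sigma_h(G)=\sum_l\big[h(\{l\}\cup \mathrm{pa}(l))-h(\mathrm{pa}(l))\big]-h(\{1,\dots,d\}).$$

We interpret the paradigm broadly.

- A **formal entropy** for $P$ is any $h$ such that $\mathrm{GDM}(G)=\Sigma_h(G)$ whenever the left side is finite.
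- A **$\Sigma H$ estimator** has the form $\Sigma_{\hat h}(G)+\hat\kappa$, where $\hat h$ and $\hat\kappa$ are arbitrary real statistics that do not depend on $G$.
- A **Shannon inequality** is an inequality
$$\sum_i a_i\,\mathrm{GDM}(H_i)\le\sum_j b_j\,\mathrm{GDM}(G_j),\qquad a_i,b_j>0,\tag{3}$$
that holds with $\Sigma_h$ in place of GDM for every submodular $h$, that is, whenever $\Delta h\ge0$.
- A **$\Sigma H$ identity** is an equation of the same form that holds for every $h$.

The next two facts are known; see Studený [6] for the first and Kenig [9] for the second. We include the proofs because we need them in $[0,\infty]$.

**Proposition 2.1.**
*(a) If $TC(X)<\infty$, then $P$ satisfies every Shannon inequality and every $\Sigma H$ identity.*
*(b) If $C$ d-separates $A$ from $B$ in $G$, then $I(A;B|C)\le \mathrm{GDM}(G)$. Likewise $\Delta h(A;B|C)\le\Sigma_h(G)$ for submodular $h$.*

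*Proof.* (a) We have $TC(X_{AB})=TC(X_A)+TC(X_B)+I(A;B)$. So $h(S)=-TC(X_S)$ satisfies $\Delta h=I$ for all triples.

(b) Restrict to $ABC$ and its ancestors. By the moralization criterion [10], we may enlarge $A$ and $B$ so that $A,B,C$ partition this set and each node, together with its parents, lies in $AC$ or in $BC$. Insert the nodes in topological order, and let primes denote the parts already inserted. A node $l$ of the first kind raises $I(A';B'|C')$ by at most $I(l;B'|A'C')$. This is at most the $l$th term of (2). The second kind is symmetric. Only nonnegativity and the chain rule were used. ∎

### 2.1 Special cases

**The coupled estimator.** Algorithm 1 of [1] chooses a radius around each of the $N$ sample points without reference to $G$. It counts the points $n_S^{(i)}$ within that radius in the coordinates $S$. It is therefore a $\Sigma H$ estimator, with
$$\hat h(S)=\log N-\frac1N\sum_i\log\big(n_S^{(i)}+1\big),\qquad S\ne\emptyset.$$

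**The cross-ratio identity.** Fix a set $K$ and four other nodes $a,b,c,e$. Let $D_{abce}$ be the complete DAG in the order $K,a,b,c,e$, remaining nodes, with $a\to b$ and $b\to e$ deleted. Its GDM is $I(a;b|K)+I(b;e|acK)$. Expansion shows that
$$\mathrm{GDM}(D_{abce})+\mathrm{GDM}(D_{ecba})=\mathrm{GDM}(D_{acbe})+\mathrm{GDM}(D_{ebca})\tag{4}$$
is a $\Sigma H$ identity. For $K=\emptyset$ it reads
$$I(1;2)+I(3;4)+I(1;3|24)+I(2;4|13)=I(1;3)+I(2;4)+I(1;2|34)+I(3;4|12).\tag{5}$$

## 3 Entropies on Manifolds

### 3.1 Prior Art

The estimator of [1] develops those of Kraskov et al. [3] and Gao et al. [2]. Entropies relative to Hausdorff measure, whose chain rules carry Jacobian terms, were studied by Koliander et al. [11] and Vigneaux [12]. Theorem 1 below is a calculation of that kind, organized to cover all graphs at once.

Studený's theory [6] justifies cancellation under finite total correlation, a condition that fails for most manifolds. Identity (5) belongs to that theory; see also [7]. Šimeček [8] studied the independence models of four possibly degenerate Gaussian variables. We do not claim the four-variable Gaussian example as new.

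For discrete variables, conditional independence implication is undecidable by Li [13] and by Kühne and Yashfe [14]. Li showed that two DAGs suffice [15], and Yashfe treated limits of entropy functions [16]. Recent preprints establish undecidability of unconditional linear information inequalities [17, 18]. These results concern which statements hold for discrete variables. Every statement in our Theorem 4 holds on finite alphabets and has a certificate from linear programming or cancellation. What we show undecidable is whether its conclusion holds in general spaces.

We borrow three devices. Our encoding of a group is a version of the partial Dowling geometries of [14]. Conditionally independent copies come from Zhang and Yeung [20] and are applied to those geometries in [16]. Packing constraints into two networks, by chains and independent keys, follows [15]. The arguments in [15, 16] compare alphabet sizes or subtract entropies. Neither operation is available here, so the proofs are different.

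### 3.2 Proposed Correction

**Assumption 1.** Each $X_l$ is a real vector, with $n$ scalar coordinates in total. The law $P$ is a finite mixture. Each component has a bounded density with respect to volume on a bounded semialgebraic $C^1$ submanifold of $\mathbb R^n$. Dimension zero is allowed.

We call such laws **tame**. They include all three kinds of data considered in [1]: mixed types of components, discrete-continuous mixtures, and densities on manifolds.

For $x$ in such a manifold $M$, let $\xi_i(x)$ be the projection of the $i$th unit vector onto the tangent space $T_xM$. A set $K$ of coordinates is *independent* at $x$ if the vectors $\xi_i(x)$, $i\in K$, are linearly independent. These sets form the *coordinate matroid*, with rank function $\mathrm{rk}$.

We call $M$ a **piece** if it is connected and its matroid does not depend on $x$. The set on which a given matroid occurs is semialgebraic. So, up to a null set, each manifold in Assumption 1 is a finite disjoint union of pieces [22]. A tame law is thus generated by drawing a label $J$ and then a point $X$ from a piece $M_J$. Let $\gamma$ be the standard Gaussian law on the random subspace $T_XM_J\subseteq\mathbb R^n$.

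**Theorem 1.** *For every tame $P$ there is a real set function $h_0$ such that, for every DAG $G$,*
$$\mathrm{GDM}(P,G)=\Sigma_{h_0}(G)+\mathbb E\,[\mathrm{GDM}(\gamma,G)].\tag{6}$$
*Both sides are finite if and only if $\mathrm{GDM}(\gamma,G)<\infty$ almost surely. This happens if and only if $\Sigma_{\mathrm{rk}}(G)=0$ on every piece of positive probability.*

In particular, a $\Sigma H$ identity holds for all tame laws if and only if it holds for the standard Gaussians on all subspaces. For necessity, apply (6) to the uniform law on the unit ball of a subspace.

## 4 Validity of the $\Sigma H$ Paradigm

A matroid is **regular** if it is represented by a real matrix all of whose square subdeterminants are $0$ or $\pm1$.

**Theorem 2.** *Let $X_1,\dots,X_d$ be scalar, and let $P$ have a bounded density on a piece $M$. The following are equivalent.*

- *(a) The coordinate matroid of $M$ is regular.*
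- *(b) $P$ has a formal entropy.*
- *(c) $P$ satisfies every Shannon inequality.*
- *(d) Some $\Sigma H$ estimator, which may depend on $M$, is consistent for every finite GDM at every law with a bounded density on $M$.*

*If (a) fails, some instance of (4) has four finite terms and its sides differ by at least $\log 2$. Every $\Sigma H$ estimator then errs by at least $(\log2)/4$ on one of these four graphs, for every sample.*

*Statements (b) and (c) also hold for all tame mixtures of pieces with regular matroids.*

We next drop all assumptions on the law.

**Theorem 3.** *Suppose that (3) holds for all finite-valued variables, where each graph may be a DAG on a subset of the variables. If the union of the graphs $G_j$ is acyclic, then (3) holds for every law.*

This covers every inequality with one graph on its larger side, whether or not it is a Shannon inequality. For two graphs there is no effective criterion.

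**Theorem 4.** *From a finite presentation of a group $\Gamma$ and a generator $w$, one can compute DAGs $G_1,G_2$ such that*
$$I(X_1;X_2|X_3,X_4)\le 68\,\big[\mathrm{GDM}(G_1)+\mathrm{GDM}(G_2)\big]\tag{7}$$
*is a Shannon inequality. One can also compute a $\Sigma H$ identity with three graphs on each side. Each of these two statements has the following properties.*

- *(i) It holds for every law if $w=1$ in $\Gamma$.*
- *(ii) If $w\neq1$, it fails for a law under which all its terms are finite.*
- *(iii) It holds for every tame law if and only if $w$ is trivial in every finite quotient of $\Gamma$.*

*Consequently, validity for all laws is undecidable, both for Shannon inequalities and for $\Sigma H$ identities. Those valid for all tame laws are not recursively enumerable, so they have no sound and complete effective proof system.*

The proof of Theorem 1 cuts each manifold into parts on which local functional dependences become global, and then changes variables. Theorem 2 rests on two facts about matroids. A regular matroid has an essentially unique real representation, which makes the correction in (6) a $\Sigma H$ expression. Any other real matroid has a minor consisting of four directions in a plane, and their cross-ratio violates (4).

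Theorem 3 is proved by quantizing parents much more finely than children. Refining conditioning variables first is also used in [19], to extend the Zhang–Yeung inequality to countable alphabets.

For Theorem 4 we assemble copies of the variables along a planar proof that $w=1$. Finiteness of the right side of (7) then forces $X_1,\dots,X_4$ to have finite total correlation, so cancellation is legitimate. If $w\ne1$, an action of $\Gamma$ supplies a counterexample to (5). Complete proofs are in the appendices.

## 5 Examples

**Example 1: Four Gaussian variables.** Let $X_1,X_2$ be independent standard normals, and let $X_3=X_1+X_2$ and $X_4=X_1-X_2$. Any two variables determine the others, so all conditional terms in (5) vanish. We have $I(1;2)=I(3;4)=0$ and $I(1;3)=I(2;4)=\frac12\log2$. Thus (5) reads $0=\log 2$.

This law has no atoms and the four GDMs are finite, so it meets the distributional assumptions of [1, Theorem 1]. The expected estimates satisfy (4) exactly and cannot all converge to the true values. The gap is in Lemma 3 of [1]. It equates the probability of a ball under the factorized law with a product of ratios of marginal ball probabilities.

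**Example 2: A linear layer.** Let $(X_1,X_2)$ have any bounded density of bounded support. Put $X_3=\alpha_1X_1+\alpha_2X_2$ and $X_4=\beta_1X_1+\beta_2X_2$, with all weights and the determinant nonzero. By Appendix B, the right side of (5) minus the left side is
$$\log\left|\frac{\alpha_1\beta_2-\alpha_2\beta_1}{\alpha_2\beta_1}\right|.$$
The error of $\Sigma H$ estimators can therefore be arbitrarily large.

**Example 3: Regular supports.** Clipping and zero inflation of coordinates with a joint density give axis-parallel pieces, whose matroids are regular. Curves and hypersurfaces are regular too, since a non-regular matroid has rank and corank at least two. Every tame mixture of these has a formal entropy, even when its total correlation is infinite.

**Example 4: Failure only beyond tame laws.** Higman's group is infinite, finitely presented, and has no nontrivial finite quotient [27]. Theorem 4 turns it into a $\Sigma H$ identity that holds for all tame laws, in every dimension, but is false in general.

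## 6 Discussion and Future Work

Outside regular supports, no definition of entropy restores the $\Sigma H$ paradigm. A consistent estimator of all graph divergences must then depend on the graph in some other way than through the signs in $\Sigma_{\hat h}(G)$. Theorem 2 does not rule out such estimators.

Two questions remain. We do not know whether regular supports satisfy all non-Shannon discrete inequalities as well. We also do not know whether the identities valid for all laws are recursively enumerable.

## A Proof of Theorem 1

By (2), it suffices to treat $I(A;B|C)$ for sets of scalar coordinates. We use the fact that a semialgebraic subset of $\mathbb R^k$ of dimension less than $k$ lies in the zero set of a nonzero polynomial [22].

**Step 1: Finite conditioning.** If $W$ is finite-valued, (1) gives
$$I(A;B|C)=I(A;B|CW)+\Delta g(A;B|C),\qquad g(S)=I(W;X_S).\tag{8}$$
So it suffices to prove the theorem for each conditional law given $W$. In particular, we may assume that there is one piece $M$, of dimension $k$.

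Suppose $K$ is independent and $K\cup\{j\}$ is dependent. The projection of $M$ onto $K\cup\{j\}$ has dimension $|K|$, so some nonzero polynomial $q(x_K,x_j)$ vanishes on $M$. Projection onto $K$ is a submersion, so $X_K$ has a Lebesgue density. Hence $q(X_K,\cdot)$ is almost surely a nonzero polynomial.

Let $W$ record the position of $X_j$ among its real roots, for all such pairs $(K,j)$. After conditioning on $W$, the density $f$ on $M$ is still bounded. Moreover, *$X_S$ is now a function of $X_K$ whenever $K$ is a basis of $S$*, that is, a maximal independent subset.

**Step 2: Integrability.** For independent $K$, let $v_K(x)\in(0,1]$ be the volume spanned by the $\xi_i(x)$, $i\in K$, with $v_\emptyset=1$. It does not increase as $K$ grows. For $|K|=k$ it is the Jacobian of the projection onto $K$, and $\sum_{|K|=k}v_K^2=1$ by Cauchy–Binet.

Thus $M$ is covered by the sets $\{v_L^2\ge2^{-n}\}$ with $|L|=k$. On each of them $X_L$ has a bounded Lebesgue density. The set $\{(x_L,v_K(x)):x\in M\}$ is semialgebraic of dimension at most $k$. So there is a nontrivial polynomial relation
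$$\sum_i a_i(x_L)\,v_K(x)^i=0.$$
Since $v_K>0$, we may assume $a_0\not\equiv0$. Boundedness gives $|a_0(x_L)|\le \mathrm{const}\cdot v_K(x)$. As $\log|a_0|$ is locally integrable, $\mathbb E|\log v_K|<\infty$.

Write $H_{\rm d}$ for differential entropy. For independent $K$, the value $H_{\rm d}(X_K)$ is bounded above because the support is bounded. For $|K|=k$ it equals $-\mathbb E\log f+\mathbb E\log v_K>-\infty$. Subadditivity then makes it finite for every independent $K$.

**Step 3: The set function.** For a basis $K$ of $S$, define
$$h_0(S)=H_{\rm d}(X_K)-\mathbb E\log v_K.$$
Let $K'$ be another basis of $S$. By the constant rank theorem, locally on $M$ we have $x_{K'}=\phi(x_K)$ for a diffeomorphism with $|\det D\phi|=v_{K'}/v_K$. By Step 1, $X_K$ and $X_{K'}$ determine each other. Changing variables on countably many charts shows that their densities satisfy
$$p_K(X_K)=p_{K'}(X_{K'})\,v_{K'}(X)/v_K(X)$$
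almost surely. So $h_0(S)$ does not depend on $K$.

**Step 4: The formula.** Choose a basis $C_0$ of $C$, and extend it to bases $A_0C_0$ of $AC$ and $B_0C_0$ of $BC$. Under both $P$ and $\gamma$ we have $I(A;B|C)=I(A_0;B_0|C_0)$.

If $\Delta\mathrm{rk}(A;B|C)>0$, then $A_0B_0C_0$ is dependent. Its joint law lies on a Lebesgue null set, whereas the conditional product law has a density. Both informations are infinite.

Otherwise $A_0B_0C_0$ is a basis of $ABC$, and both informations are sums of four finite differential entropies. Under $\gamma$ we have $H_{\rm d}(X_K)=\frac{|K|}2\log(2\pi e)+\log v_K$. Therefore
$$I_\gamma(A;B|C)=\log\frac{v_{A_0C_0}\,v_{B_0C_0}}{v_{A_0B_0C_0}\,v_{C_0}}.\tag{9}$$
This is integrable by Step 2, and $I_P=\Delta h_0+\mathbb E I_\gamma$ by Step 3. ∎

## B Proof of Theorem 2

We use two classical results [21, Chapter 6].

- (Tutte.) A real-representable matroid is regular if and only if it has no minor $U_{2,4}$, the matroid of four pairwise non-parallel vectors in a plane.
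- (Brylawski and Lucas.) Any two real representations of a regular matroid differ by a linear isomorphism and nonzero rescalings of the vectors.

**(a) implies (b).** Fix $x$. Choose nonzero $\lambda_i$ so that the vectors $\lambda_i\xi_i(x)$ are an isomorphic image of the columns of a matrix of full row rank with subdeterminants $0,\pm1$.

Two bases $K,K'$ of a set $S$ can be completed to bases of the whole matroid by the same elements. Both resulting determinants are $\pm1$. So the change of basis from $(\lambda_i\xi_i)_{i\in K}$ to $(\lambda_i\xi_i)_{i\in K'}$ has determinant $\pm1$. Hence
$$g_x(S)=\log v_K(x)+\sum_{i\in K}\log|\lambda_i|$$
does not depend on $K$. By (9), $I_\gamma=\Delta g_x$ whenever $I_\gamma$ is finite.

Let $\mathcal F$ be the set of DAGs with finite GDM under $P$. Let $\mathcal L\subseteq\mathbb R^{\mathcal F}$ be the linear space of all vectors $(\Sigma_h(G))_{G\in\mathcal F}$. The vector of GDMs of $\gamma$ lies in $\mathcal L$ almost surely, and so does its expectation. Now (6) gives (b). The argument applies unchanged to mixtures of regular pieces.

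**(b) implies (c).** By Farkas' lemma, for a Shannon inequality (3) there are triples $t$ and numbers $c_t>0$ with
$$\sum_jb_j\Sigma_h(G_j)=\sum_ia_i\Sigma_h(H_i)+\sum_tc_t\,\Delta h(t)\quad\text{for all }h.$$
We may assume that the right side of (3) is finite. Take $h=\mathrm{rk}$, for each piece in the case of a mixture. The left side of the display vanishes, so every term on its right vanishes. By Theorem 1, all $\mathrm{GDM}(H_i)$ and $I(t)$ are finite. Taking $h$ to be a formal entropy now proves (3).

**(a) implies (d).** In Appendix A, $W$ is a function of $X$ that depends only on $M$. By (8) and Step 4, each finite GDM is a fixed linear combination of the numbers
$$I(W;X_S)\qquad\text{and}\qquad P(W=u)\,H_{\rm d}(X_K|W=u).$$
Estimate them from dyadic histograms with $O(\sqrt N)$ cells and mesh tending to zero. The quantized values converge, because relative entropy converges along generating partitions. Plug-in entropies on $o(N)$ symbols have error tending to zero in probability [26]. So the estimates are consistent.

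Project the resulting vector orthogonally onto $\mathcal L$. This gives a $\Sigma H$ estimator, and it remains consistent by (b).

**If (a) fails.** By Tutte's theorem there are an independent set $K$ and elements $a,b,c,e$ with the following property. The projections of $\xi_a,\xi_b,\xi_c,\xi_e$ orthogonal to the span of $(\xi_i)_{i\in K}$ are pairwise non-parallel vectors in a plane.

Let $s_{ab}$ be the absolute sine of the angle between the projections of $\xi_a$ and $\xi_b$. By (9), $I_\gamma(a;b|K)=-\log s_{ab}$. Also $I_\gamma(a;b|ceK)=0$, since $ceK$ determines $a$. The same holds for the other pairs. Put
$$p_1=s_{ab}s_{ce},\qquad p_2=s_{ac}s_{be},\qquad p_3=s_{ae}s_{bc}.$$

Determinants of plane vectors satisfy $[ab][ce]-[ac][be]+[ae][bc]=0$. So one $p_i$ is the sum of the other two. The $p_i$ are continuous and positive and $M$ is connected, so it is the same one throughout $M$. Relabel so that $p_1=p_2+p_3$. Then $p_1^2\ge4p_2p_3$.

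By (6), all terms of (4) are finite, and its right side minus its left side is $\mathbb E\log(p_1/p_2)$. With $c$ and $e$ exchanged, the difference is $\mathbb E\log(p_1/p_3)$. These two numbers sum to at least $\log4$, so one is at least $\log2$. Thus (c) fails.

A $\Sigma H$ estimator satisfies (4) exactly. Its four absolute errors therefore sum to at least $\log 2$, and (d) fails. ∎

## C Proof of Theorem 3

Number the nodes in a topological order common to all $G_j$. Let $[X_l]_m$ be the quantizations of $X_l$ along refining finite partitions that generate its $\sigma$-field.

Given $t\in\mathbb N$, set $m_d=t$. Having chosen $m_l$, use martingale convergence to choose $m_{l-1}\ge m_l$ with
$$H\big([X_l]_{m_l}\,\big|\,[X_S]_{m_{l-1}}\big)\le H\big([X_l]_{m_l}\,\big|\,X_S\big)+1/t\quad\text{for all }S\subseteq\{1,\dots,l-1\}.$$
Put $Y_l=[X_l]_{m_l}$. For each $G_j$, the $l$th term of (2) for $Y$ satisfies
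$$H(Y_l|Y_{\mathrm{pa}(l)})-H(Y_l|Y_{\mathrm{pre}(l)})\le H(Y_l|X_{\mathrm{pa}(l)})-H(Y_l|X_{\mathrm{pre}(l)})+1/t.$$
By data processing this is at most the $l$th term for $X$, plus $1/t$. Hence
$$\mathrm{GDM}(P_Y,G_j)\le \mathrm{GDM}(P,G_j)+d/t.$$

For any triple and any $m\le t$,
$$I(Y_A;Y_B|Y_C)\ge I([X_A]_m;[X_B]_m|Y_C).$$
The right side is a combination of three conditional entropies. Each lies between its values given $[X_C]_t$ and given $X_C$, so it converges to the latter as $t\to\infty$. Letting $m\to\infty$ afterwards gives $\liminf_t I(Y_A;Y_B|Y_C)\ge I(A;B|C)$. Thus
$$\liminf_t\mathrm{GDM}(P_Y,H_i)\ge \mathrm{GDM}(P,H_i).$$
Apply (3) to $Y$ and let $t\to\infty$. ∎

## D Proof of Theorem 4

### D.1 The construction

Let $\Gamma=\langle\mathcal S\mid\mathcal R\rangle$. We may assume that the relators are nonempty and cyclically reduced. We define a multigraph on the vertices $1,2,3$, with a list of triangles.

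For each generator $s$, take two edges $s^-,s^+$ between 1 and 2. For inverse letters put $(s^{-1})^\pm=s^\mp$.

For each relator $r=y_1\cdots y_\ell$ and each $k\in\mathbb Z/\ell$, take an edge $c_{r,k}$ between 1 and 3 and an edge $\mu_{r,k}$ between 2 and 3. The listed triangles are
$$(y_k^-,\mu_{r,k},c_{r,k-1})\quad\text{and}\quad(y_k^+,\mu_{r,k},c_{r,k}).$$

A labelling of the edges by group elements or isomorphisms $g_e$ is *flat* if $g_c=g_\mu g_y$ on every listed triangle $(y,\mu,c)$. Given a flat labelling, put $\rho(y)=g_{y^-}^{-1}g_{y^+}$. Then $\rho(y_k)=g_{c_{r,k-1}}^{-1}g_{c_{r,k}}$. So $\rho$ sends each relator to the identity and defines a homomorphism on $\Gamma$.

Conversely, every homomorphism $\rho$ arises from the flat labelling
$$g_{s^-}=1,\quad g_{s^+}=\rho(s),\quad g_{c_{r,k}}=\rho(y_1\cdots y_k),\quad g_{\mu_{r,k}}=g_{c_{r,k}}\,g_{y_k^+}^{-1}.\tag{10}$$

The *base variables* are $b_1,b_2,b_3$, one variable $x_e$ for each edge, and $z_1,\dots,z_4$. In any system of variables, $u\prec W$ denotes the triple $(u;\text{ all remaining variables}\mid W)$. We call a triple *finite* if its conditional mutual information is finite. Consider the following list of triples.

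- **(H1)** $(b_1;b_2)$ and $(b_1b_2;b_3)$.
- **(H2)** For each edge $e$ between $i$ and $j$: $(x_e;b_i)$, $(x_e;b_j)$, $x_e\prec b_ib_j$, $b_i\prec b_jx_e$ and $b_j\prec b_ix_e$.
- **(H3)** $x_e\prec x_{e'}x_{e''}$, for each listed triangle $\{e,e',e''\}$ and each choice of $e$ in it.
- **(H4)** $z_k\prec b_1$ and $z_k\prec x_{w^-}x_{w^+}$, for $k=1,\dots,4$.
- **(H5)** The four triples on the left of (5), for $z_1,\dots,z_4$.

The theorem follows from four lemmas, proved in D.2 to D.5.

**Lemma 5.** *If $w=1$ and the triples (H1)–(H4) are finite, then $TC(z_1,\dots,z_4)<\infty$.*

**Lemma 6.** *For finite-dimensional Gaussian laws, Lemma 5 holds under the weaker assumption that $w$ is trivial in every finite quotient.*

A *Haar system* is a family $(X_v)$ whose law is Haar measure on a closed subgroup of a product $\prod_v\mathbb K_v$ of compact metrizable abelian groups. It is *toral* if every $\mathbb K_v$ is a closed subgroup of a finite-dimensional torus.

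**Lemma 7.** *If $w$ is nontrivial in a quotient $Q$ of $\Gamma$, there is a Haar system in which (H1)–(H5) have information zero and the right side of (5) equals $I(z_1;z_2|z_3z_4)=\log2$. If $Q$ is finite, the system is toral.*

**Lemma 8.** *Given triples $(A_j;B_j|C_j)$, $1\le j\le m$, on a set $V$, one can compute DAGs $G_1,G_2$ on a larger set, such that $V$ is a complete subgraph of $G_1$ with no incoming edges and the following hold.*

- *(a) For every law, $I(A_j;B_j|C_j)\le(5|A_jB_jC_j|+2)\,\delta$, where $\delta=\mathrm{GDM}(G_1)+\mathrm{GDM}(G_2)$. These are also Shannon inequalities.*
- *(b) A Haar system on $V$ in which all the triples have information zero extends to a Haar system with $\delta=0$. The extension of a toral system is toral.*

Apply Lemma 8 to (H1)–(H5). Put $z_1,\dots,z_4$ first in $G_1$ and call them $X_1,\dots,X_4$. The four triples (H5) have constants $12,12,22,22$, whose sum is 68. Together with (5), this shows that (7) is a Shannon inequality.

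Let $G_1^{abce}$ be $G_1$ with the graph on its first four nodes replaced by the four-node graph $D_{abce}$. Our identity, with $K=\emptyset$, is
$$\mathrm{GDM}(G_1^{1234})+\mathrm{GDM}(G_2)+\mathrm{GDM}(D_{4321})=\mathrm{GDM}(G_1^{1324})+\mathrm{GDM}(G_2)+\mathrm{GDM}(D_{4231}).\tag{11}$$
By (2), it is (5) with $\delta$ added to each side.

**Part (i).** If $\delta=\infty$, both (7) and (11) are trivial. If $\delta<\infty$, Lemmas 8(a) and 5 give $TC(z)<\infty$. Then (5) holds by Proposition 2.1(a). This gives (11), and with Lemma 8(a) it gives (7).

**Part (ii).** Apply Lemma 7 with $Q=\Gamma$, and then Lemma 8(b). Now (7) reads $\log2\le0$ and (11) reads $0=\log2$.

**Part (iii).** If $w$ survives in a finite quotient, the counterexample can be taken toral. Identify each circle with $[0,1)$. Haar measure on a closed subgroup of a torus becomes a finite mixture of uniform laws on relatively open polytopes, which is tame.

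Suppose instead that $w$ is trivial in every finite quotient, and let $P$ be tame with $\delta<\infty$. By Theorem 1, almost surely $\gamma$ has $\delta<\infty$. By Lemmas 8(a) and 6, almost surely $\gamma$ has $TC(z)<\infty$. By Theorem 1 again, so does $P$. Conclude as in (i).

**The consequences.** Any word can be made a generator by adding one relation. Whether $w=1$ is undecidable, by Novikov and Boone [23]. Whether $w$ is trivial in every finite quotient is undecidable, by Slobodskoi [24]. The words that survive in some finite quotient can be enumerated, so the others cannot. ∎

### D.2 Proof of Lemma 5

It suffices to prove
$$I(b_1;x_{w^-}x_{w^+})<\infty.\tag{12}$$
Indeed, (H4) then gives
$$I(z_k;b_1)\le I(x_{w^-}x_{w^+};b_1)+I(z_k;b_1|x_{w^-}x_{w^+})<\infty.$$
Since $z_k\prec b_1$ is finite, $z_k$ has finite mutual information with all the other variables together. So $TC(z)<\infty$.

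We now discard the $z_k$. The chain rule gives the following principle.

> $(*)$ Suppose that $x\prec W$ is finite, $W\subseteq F$, $x\notin A$, and $I(A;F)<\infty$. Then $I(A;Fx)<\infty$.

**Step 1: Many copies.** We claim that there are arbitrarily large disjoint finite sets $V_1,V_2,V_3$ and a system of the following kind. It has a variable $b_u$ for each $u\in V_1V_2V_3$. It has a variable $x_e(u,v)$ for each edge $e$ between $i$ and $j$, each $u\in V_i$ and each $v\in V_j$. Moreover:

1. For every $(u_1,u_2,u_3)\in V_1\times V_2\times V_3$, the variables indexed by these three points have the original law.
2. The $b_u$ have finite total correlation.
3. Every $x_e(u,v)\prec b_ub_v$ is finite in the whole system.

For singletons this is (H1) and (H2). We show how to double $V_1$; the other two sets are treated in the same way.

Let $R$ consist of the variables with an index in $V_1$, and let $B$ consist of the others. Adjoin $R'$ so that $(B,R')$ has the law of $(B,R)$ and $I(R;R'|B)=0$. Property 1 is preserved, since each triple of points has only one point in the doubled set.

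For property 3, an edge variable $x\in R$ acquires the extra term $I(x;R'|B,R\setminus x)=0$. Those in $R'$ are symmetric. For an edge variable $x\in B$, put $B^-=B\setminus x$. Its extra term is
$$I(x;R'|B^-R)\le I(xR;R'|B^-)=I(x;R'|B^-)=I(x;R|B^-).$$
This is finite because $B^-$ contains both endpoints of $x$.

For property 2, let $b'$ be the new vertex variables. They have finite total correlation. Their mutual information with the old vertex variables is at most
$$I(b';BR)=I(b';B)=I(b_{V_1};B).$$
This is finite by the old property 2 and $(*)$. The claim follows.

Every copy of a triple (H3) is also finite in the whole system. To see this, split it by the chain rule. The part involving the variables on the same three points is finite by property 1. The remaining part is conditioned on both endpoints, so it is finite by property 3.

**Step 2: A planar diagram.** Since $w=1$, van Kampen's lemma [23, Chapter V] gives a finite, connected, simply connected planar 2-complex with the following properties. Its oriented edges are labelled by generators. Each face reads a relator, from some corner and in some direction. Its outer boundary reads $w$, and so is one loop at a vertex $u_0$.

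Subdivide barycentrically. Colour the old vertices 1, the edge midpoints 2 and the face centres 3. Name the tail and head halves of an edge labelled $s$ by $s^-$ and $s^+$. In a face that reads $r$, name the segment from the centre to the $k$th corner $c_{r,k}$, and the segment to the $k$th midpoint $\mu_{r,k}$. Every small triangle then carries the names of a listed triangle.

Embed the vertices of colour $i$ injectively in $V_i$. An edge named $e$ between $u$ and $v$ now corresponds to the variable $x_e(u,v)$.

As long as triangles remain, planarity gives an edge that borders exactly one of them. Remove that edge and that triangle. Each removal preserves the homotopy type, so the process ends at a spanning tree. In reverse, the diagram is built from this tree by repeatedly adding the third side of a triangle.

**Step 3: The tree.** List the vertices as $u_0,u_1,\dots,u_q$, so that each $u_k$ with $k\ge1$ is joined by a tree edge to an earlier vertex. Let $t_k$ be the variable of that edge, and let $p$ be the variable of the earlier vertex. Put
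$$F_k=\{b_{u_0},\dots,b_{u_{k-1}},t_1,\dots,t_{k-1}\},\qquad F^-=F_k\setminus p.$$
Properties 2 and 3 and $(*)$ give $I(b_{u_k};F_k)<\infty$. Therefore
$$I(t_k;F_k)\le I(t_k;p)+I(b_{u_k};F^-|p)+I(t_k;F^-|p\,b_{u_k})<\infty.$$
Here the first term is finite by (H2) and property 1, and the last by property 3. The chain rule gives
$$I(b_{u_0};t_1\cdots t_q)\le\sum_kI(t_k;F_k)<\infty.$$

**Step 4: The triangles.** Add the remaining edge variables in the order from Step 2, skipping any that are already present. By (H3) and $(*)$, the mutual information with $b_{u_0}$ stays finite.

The final set contains the two halves of the boundary loop. They are named $w^-$ and $w^+$, and both join $u_0$ to the same midpoint. Property 1 now gives (12). ∎

### D.3 Proof of Lemma 6

Again it suffices to prove (12), and we discard the $z_k$. Let $L_u$ be the linear span of the centred coordinates of the variable $u$, and let $L_A=\sum_{u\in A}L_u$. As in Step 4 of Appendix A, a triple $(A;B|C)$ is finite if and only if $L_{AC}\cap L_{BC}=L_C$.

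Put $L'_u=L_u\cap\sum_{t\ne u}L_t$. In any relation $\sum_u y_u=0$ with $y_u\in L_u$, each $y_u$ lies in $L'_u$. If $u\prec W$ is finite, then $L'_u\subseteq L_W$, and hence $L'_u\subseteq\sum_{t\in W}L'_t$.

By (H1), the spaces $B_i=L'_{b_i}$ form a direct sum. By (H2), for an edge $e$ between $i<j$, the space $L'_{x_e}$ is a complement of both $B_i$ and $B_j$ in $B_i\oplus B_j$. So
$$L'_{x_e}=\{y-g_ey:y\in B_i\}$$
for an isomorphism $g_e:B_i\to B_j$. Comparing components in (H3) shows that this labelling is flat.

We obtain a homomorphism $\rho:\Gamma\to GL(B_1)$. Finitely generated linear groups are residually finite [25], so $\rho(w)=1$. Thus $L'_{x_{w^-}}=L'_{x_{w^+}}$. Any element of $L_{b_1}\cap(L_{x_{w^-}}+L_{x_{w^+}})$ therefore lies in $B_1\cap L'_{x_{w^-}}=0$. This proves (12). ∎

### D.4 Proof of Lemma 7

Let $\rho:\Gamma\to Q$ be the quotient map, and take the labelling (10). With $\mathbb T=\mathbb R/\mathbb Z$, the group $Q$ acts on $(\mathbb T^2)^Q$ by $(gb)(q)=b(g^{-1}q)$. Let $b_1,b_2,b_3$ be independent Haar elements of $(\mathbb T^2)^Q$. For an edge between $i<j$, put
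$$x_e=b_j-g_eb_i.$$
Any two of $b_i,b_j,x_e$ are independent and determine the third. On a listed triangle, flatness gives $x_c=x_\mu+g_\mu x_y$. So (H1)–(H3) have information zero.

We have $x_{w^-}-x_{w^+}=\rho(w)b_1-b_1$. Let $(z_1,z_2)$ be its value at the identity of $Q$. This is uniform on $\mathbb T^2$ because $\rho(w)\ne1$. Put $z_3=z_1+z_2$ and $z_4=z_1-z_2$. Then (H4) has information zero.

The $z_k$ are pairwise independent. Each pair other than $(z_3,z_4)$ determines all four. Given $(z_3,z_4)$, the pair $(z_1,z_2)$ has two equally likely values, which differ by $(\frac12,\frac12)$. So $I(z_1;z_2|z_3z_4)=\log2$, and every other term of (5) is zero.

All variables are continuous homomorphic images of $(b_1,b_2,b_3)$. They therefore form a Haar system, which is toral if $Q$ is finite. ∎

### D.5 Proof of Lemma 8

The nodes are $X^j_v$, $Y^j_v$ and $E_j$, for $1\le j\le m$ and $v\in V$, together with one node $T$. We identify $V$ with the layer $X^1$. Parents are assigned as follows.

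| Node | In $G_1$ | In $G_2$ |
|---|---|---|
| $X^1_v$ | earlier nodes of $X^1$ | $Y^1_v,\ E_1$ |
| $X^j_v$, $j>1$ | $X^{j-1}_v$ | $Y^j_v,\ E_j$ |
| $Y^j_v$ | $X^m_v,\ E_j$ | within $Y^j$, as in the DAG of the $j$th triple |
| $E_j$ | $E_1,\dots,E_{j-1}$ | $T$ and all $Y^i$ with $i\ne j$ |
| $T$ | all other nodes | none |

**Part (a).** Assume $\delta<\infty$, and write $\delta_i=\mathrm{GDM}(G_i)$. Fix $j$ and $v$. Let $R=\{X^i_u:u\ne v,\ 1\le i\le m\}$ and $R^+=R\cup\{Y^j_u:u\ne v\}$.

By d-separation and Proposition 2.1(b), each of
$$I(E_j;X^j),\quad I(Y^j_v;R^+|X^j_vE_j),\quad I(Y^j_vE_j;R|X^m_v),\quad I(X^m_v;R|X^j_v)\ \ (j<m)$$
is at most $\delta_1$. Each of
$$I(E_j;Y^j),\quad I(X^j_v;\text{all remaining nodes}\,|\,Y^j_vE_j),\quad I(Y^j_{A_j};Y^j_{B_j}|Y^j_{C_j})$$
is at most $\delta_2$.

We use an exchange rule. Let $A,B,C\subseteq U\cup\{u\}$, with $u,u'$ outside $U$ and $F$. Then replacing $u$ by $u'$ changes $I(A;B|CF)$ by at most
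$$I(u';U|uF)+I(u;U|u'F).$$
Indeed, by the chain rule or (1), adjoining $u'$ to the argument that contains $u$ changes the value by at most the first term. Removing $u$ then changes it by at most the second.

Let $k=|A_jB_jC_j|$, and start from the $j$th triple on $Y^j$, which has information at most $\delta_2$.

- By (1), conditioning on $E_j$ costs at most $\delta_2$.
- Given $E_j$, exchanging $Y^j_v$ for $X^j_v$ costs at most $\delta$ for each of the $k$ variables.
- Removing $E_j$ costs at most $\delta_1$.

So the $j$th triple on $X^j$ has information at most $(k+2)\delta$.

Next, for every $j<m$,
$$I(X^j_v;R|X^m_v)\le I(Y^j_vE_j;R|X^m_v)+I(X^j_v;R|X^m_vY^j_vE_j)\le\delta.$$
Hence exchanging $X^j_v$ and $X^m_v$, in either direction, costs at most $2\delta$. Moving the triple from layer $j$ to layer $m$, and then to layer 1, costs at most $4k\delta$. The total is $(5k+2)\delta$.

Only nonnegativity and the chain rule were used, so the same bounds hold for every submodular function.

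**Part (b).** Let $X,Y^1,\dots,Y^m$ be independent copies of the given Haar system. Put
$$X^j=X,\qquad E_j=X-Y^j,\qquad T=X-\sum_jY^j.$$
The vector $(E_1,\dots,E_m)$ is independent of $X$. Every node outside $X^1$ and the $E_j$ is a function of its parents in $G_1$. So $\delta_1=0$.

The variables $T,Y^1,\dots,Y^m$ are independent, and $Y^j$ satisfies the $j$th conditional independence. Also $E_j=T+\sum_{i\ne j}Y^i$ and $X^j_v=Y^j_v+(E_j)_v$. So $\delta_2=0$.

The extension is a continuous homomorphic image of a Haar element. It is therefore a Haar system, and it is toral if the given one is. ∎
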